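\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\define}{\buildrel \Delta \over =}
\newcommand{\ls}{\log^{*}}

\begin{document}

\title{An Exact Test for Universal Redundancy Rates on a Bratteli Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kieffer showed that every regular Bratteli diagram has a lossless encoding scheme whose normalized redundancy tends to zero for every source. We ask which rates $(r_n)$ can be guaranteed at infinitely many levels $n$. Group the levels according to the value of the iterated logarithm $\ls n$, and add up the maxima of $r_n$ over the groups. If the sum diverges, one scheme beats the rate infinitely often on every source. In particular, its redundancy is always $o(1/\ls n)$ along a subsequence. If the sum converges, and the diagram contains all concatenations of two vertices of some level, then every scheme has redundancy at least $r_n$ at \emph{all} large levels for some ergodic source. Both statements hold in mean and almost surely. For full diagrams and Kieffer's string diagrams of simplicial grids, we also find the exact constant in the corresponding minimax problem. The same test holds for stationary finite-alphabet sequential sources, with B-processes in the converse. This sharpens the theorems of Shields and of Shields and Weiss on the non-existence of universal redundancy rates.
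\end{abstract}

\section{Introduction}

Let $A$ be a finite set with at least two elements. There are lossless encoding schemes whose redundancy per symbol tends to zero for every stationary source with alphabet $A$ \cite{davisson}. Shields \cite{shields} showed that this convergence has no universal rate. For any scheme and any sequence $r_N\to0$, some ergodic source has redundancy at least $r_N$ for \emph{infinitely many} block lengths $N$. Shields and Weiss \cite{sw} obtained the same conclusion with a B-process of entropy rate close to the maximum. Known bounds valid at all large lengths are much smaller. D\k{e}bowski \cite{debowski} obtained order $(\log N)^{-a}$, for any $a>0$, on average over the ergodic components of a zero-entropy source.

Kieffer \cite{kieffer} extended universal coding to sources on a regular Bratteli diagram. His weak universal encoding theorem \cite[Thm.\ 1.5]{kieffer} gives no rate. His strong universal encoding theorem \cite[Thm.\ 1.6]{kieffer} gives uniform convergence on closed families on which the entropy rate is continuous. His scheme encodes a vertex at level $n$ by means of encoders from a much lower level. Its redundancy is therefore essentially bounded by the decrease of normalized entropy between the two levels, and a source has only a finite amount of entropy to lose. Thus a source cannot keep the redundancy large at every level.

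This paper shows that, on a large class of diagrams, this is the only obstruction. We characterize the rates that a source can force at all large levels. The threshold is near $1/\ls n$, and Kieffer's own scheme reaches it. The corresponding threshold for sequential sources is near $1/\ls N$.

\medskip
{\it Notation and Terminology.}
\begin{itemize}
\item Logarithms are to base two, and $H(p)$ is the entropy of a PMF $p$.
\item The redundancy of a lossless prefix encoder $\phi$ with respect to $p$ is ${\rm RED}(\phi,p)\define\sum_xp(x)|\phi(x)|-H(p)\ge0$.
\item The tower numbers are $t_0=1$ and $t_{k+1}=2^{t_k}$, and $\ls x\define\min\{k\ge0:x\le t_k\}$.
\item A {\it B-process} is a finite-alphabet stationary coding of an IID process. The alphabet of the IID process may be infinite.
\end{itemize}

\subsection{Sources, Schemes and Redundancy}

We recall the setting of \cite{kieffer}. Fix an integer $\beta\ge2$. We identify a $\beta$-regular Bratteli diagram $D$ with an isomorphic canonical diagram. Its levels are then finite non-empty sets $V_n\subset V_0^{\beta^n}$. Each $x\in V_{n+1}$ is a concatenation $x[0]\cdots x[\beta-1]$ of vertices in $V_n$, and each vertex in $V_n$ occurs in such a concatenation.

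A {\it source} $\mu$ on $D$ is a sequence of PMFs $\mu_n$ on $V_n$ satisfying
\begin{equation}
\mu_n(v)=\beta^{-1}\sum_{i=0}^{\beta-1}\mu_{n+1}(\{x:x[i]=v\}).\label{transport}
\end{equation}
The sources form a compact convex set ${\cal S}(D)$ in the product topology. Its extreme points are the {\it ergodic} sources. For $m\le n$ and $x\in V_n$, let $\pi_m(x)$ be the empirical distribution of the $\beta^{n-m}$ consecutive vertices of $V_m$ that make up $x$. Iterating (\ref{transport}) gives
\begin{equation}
\sum_{x\in V_n}\mu_n(x)\pi_m(x)=\mu_m.\label{mean}
\end{equation}
The numbers $h_n(\mu)\define\beta^{-n}H(\mu_n)$ are non-increasing in $n$ \cite[Lemma 1.4]{kieffer}. Their limit is the entropy rate $H_\infty(\mu)$.

The {\it vertex process} $(X_n)$ of $\mu$ lists the vertices along a random path in the associated Bratteli-Vershik system \cite[Sec.\ III]{kieffer}. Its law is specified as follows. There are independent digits $Z_0,Z_1,\dots$, uniform on $\{0,\dots,\beta-1\}$, such that $X_n$ has PMF $\mu_n$, is independent of $(Z_0,\dots,Z_{n-1})$, and equals $X_{n+1}[Z_n]$.

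A {\it scheme} $\phi$ on $D$ consists of a lossless prefix encoder $\phi_n$ on each $V_n$. Its mean and sample redundancies are
$$\rho_n(\phi,\mu)\define\frac{{\rm RED}(\phi_n,\mu_n)}{\beta^n},\qquad
\hat\rho_n(\phi,\mu)\define\frac{|\phi_n(X_n)|+\log\mu_n(X_n)}{\beta^n}.$$

A scheme $\psi$ on $A^\infty$ consists of a lossless prefix encoder $\psi_N$ on each $A^N$, $N\ge1$. Let $\alpha$ be a stationary source with output $(Y_i)$ and marginal PMFs $\alpha^{(N)}$. We put
$$\rho_N(\psi,\alpha)\define\frac{{\rm RED}(\psi_N,\alpha^{(N)})}{N},\qquad
\hat\rho_N(\psi,\alpha)\define\frac{|\psi_N(Y_0^{N-1})|+\log\alpha^{(N)}(Y_0^{N-1})}{N}.$$

\subsection{Tower Sums and Two Parameters of a Diagram}

{\it Definition: Tower sum.} For a non-negative sequence $r=(r_n)$, let
$$\|r\|_*\define\sum_{k=0}^\infty\max\{r_n:\ls n=k\}.$$
The tower sum is infinite if $r_n=1/\ls n$ or $r_n=1/(\ls n\,\log\ls n)$ for large $n$. It is finite if $r_n=(\ls n)^{-1-\epsilon}$ for large $n$, where $\epsilon>0$.

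\medskip
{\bf Lemma 1.1.} {\it Let $\ell(n)$ be integers with $|\ell(n)-\ls n|\le d$ for all $n$. Then $\|r\|_*<\infty$ if and only if $\sum_k\max\{r_n:\ell(n)=k\}<\infty$, where an empty maximum is $0$.}

{\it Proof.} Each level set of either function meets at most $2d+1$ level sets of the other. Hence each sum is at most $2d+1$ times the other.

\medskip
{\it Definition: Free entropy.} A non-empty set $W\subset V_m$ is {\it free} if $W^{\beta^j}\subset V_{m+j}$ for every $j\ge0$. Let $F(D)$ be the supremum of $\beta^{-m}\log|W|$ over all $m$ and all free sets $W\subset V_m$. If there is no free set, let $F(D)=0$.

\medskip
{\it Definition: Entropy jump.} Let
$$J(D)\define\sup_{\mu\in{\cal S}(D)}\Big[H_\infty(\mu)-\varliminf_{\nu\to\mu}H_\infty(\nu)\Big],$$
where $\nu=\mu$ is allowed in the lower limit. Note that
\begin{equation}
0\le J(D)\le\sup_\mu H_\infty(\mu)\le\inf_n\beta^{-n}\log|V_n|.\label{top}
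\end{equation}

{\bf Example 1.1.} The {\it full diagram} $D_\beta(A)$ has $V_n=A^{\beta^n}$. The set $V_0$ is free, so $F(D_\beta(A))=\log|A|$. The string diagrams built from simplicial grids in \cite[Ex.\ 2.3]{kieffer} also have free sets, as we show in Section 5.

\subsection{Organization of Paper}

We prove four theorems. The first is proved in Section 2.

\medskip
{\bf Theorem 1.2: Direct Theorem.} {\it Let $D$ be any regular Bratteli diagram. There is a scheme $\phi$ on $D$ such that
\begin{equation}
\sup_{\mu\in{\cal S}(D)}\|\rho(\phi,\mu)\|_*<\infty.\label{budget}
\end{equation}
The scheme constructed in \cite[Thm.\ 2.1]{kieffer} is one such scheme. Suppose that $\phi$ satisfies (\ref{budget}), $\|r\|_*=\infty$, $\mu\in{\cal S}(D)$ and $\epsilon>0$. Then $\rho_n(\phi,\mu)<\epsilon r_n$ for infinitely many $n$, and almost surely $|\hat\rho_n(\phi,\mu)|<\epsilon r_n$ for infinitely many $n$.}

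\medskip
Section 3 contains our main construction. In Section 4 we use it to prove the converse.

\medskip
{\bf Theorem 1.3: Converse Theorem.} {\it Let $D$ be a regular Bratteli diagram with $F(D)>0$. Let $h<F(D)$ and $\|r\|_*<\infty$. For every scheme $\phi$ on $D$ there is an ergodic source $\mu$ with $H_\infty(\mu)>h$ such that $\rho_n(\phi,\mu)\ge r_n$ for all large $n$, and almost surely $\hat\rho_n(\phi,\mu)\ge r_n$ for all large $n$.}

\medskip
Section 5 concerns the largest redundancy that a source can maintain throughout levels $0$ to $n$, namely
$$\Gamma_n(D)\define\inf_\phi\;\sup_{\mu\in{\cal S}(D)}\;\min_{0\le l\le n}\rho_l(\phi,\mu).$$

{\bf Theorem 1.4: Minimax Theorem.} {\it Let $D$ be a regular Bratteli diagram having two sources with different PMFs on $V_0$. Then
$$F(D)\le\varliminf_{n\to\infty}\Gamma_n(D)\ls n\le\varlimsup_{n\to\infty}\Gamma_n(D)\ls n\le J(D).$$
The two bounds coincide for $D_\beta(A)$, where they equal $\log|A|$. They also coincide for the string diagram of any $\beta$-admissible simplicial grid with at least two initial vertices.}

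\medskip
The sequential versions are proved alongside these three results.

\medskip
{\bf Theorem 1.5: Sequential Sources.} {\it Let $A$ be finite, with $|A|\ge2$.
\begin{itemize}
\item {\bf (a):} There is a scheme $\psi$ on $A^\infty$ for which $\|\rho(\psi,\alpha)\|_*$ is bounded over all stationary $\alpha$. If $\|r\|_*=\infty$ and $\epsilon>0$, then for each such $\alpha$ we have $\rho_N(\psi,\alpha)<\epsilon r_N$ infinitely often, and almost surely $|\hat\rho_N(\psi,\alpha)|<\epsilon r_N$ infinitely often.
\item {\bf (b):} Let $\|r\|_*<\infty$ and $h<\log|A|$. For every scheme $\psi$ there is a B-process $\alpha$ of entropy rate greater than $h$ such that $\rho_N(\psi,\alpha)\ge r_N$ for all large $N$, and almost surely $\hat\rho_N(\psi,\alpha)\ge r_N$ for all large $N$.
\item {\bf (c):} With $\alpha$ ranging over all stationary sources,
$$\inf_\psi\;\sup_\alpha\;\min_{1\le l\le N}\rho_l(\psi,\alpha)=(1+o(1))\frac{\log|A|}{\ls N}.$$
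\end{itemize}}

{\bf Remarks.}
\begin{itemize}
\item Theorem 1.5(b) contains the theorems of \cite{shields} and \cite{sw} quoted above. Given $r_N\to0$, keep a summable subsequence and replace the other terms by $0$. Parts (a) and (b) show that ``infinitely many'' in those theorems can be replaced by ``all large'' exactly when $\|r\|_*<\infty$.
\item The closest earlier construction is D\k{e}bowski's \cite{debowski}. It uses a hierarchy of random dictionaries whose entries are unlikely to repeat in the sample, and we use the same principle. A related limitation at one fixed memory size is the converse of Hershkovits and Ziv \cite{hz}. Our passage from a random source to a fixed one follows Merhav and Feder \cite{mf}.
\item The encoders in the direct theorem are known ones. Its proof is a telescoping argument like the increment argument for Szemer\'edi's regularity lemma, and the converse plays the role that Gowers' tower-type lower bound \cite{gowers} plays there.
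\end{itemize}

\section{Upper Bounds on Redundancy}

{\bf Lemma 2.1.} {\it Let $(h_n)$ be a non-increasing sequence in $[0,H]$. Let $m(n)\le n$ be indices with $\ls m(n)\ge\ls n-d$, where $d\ge0$ is an integer. If $e_n\ge0$ and
\begin{equation}
0\le\rho_n\le h_{m(n)}-h_n+e_n\label{drop}
\end{equation}
for all $n$, then $\|\rho\|_*\le2(d+1)H+\|e\|_*$.}

{\it Proof.} If $\ls n=k\ge d+1$, then $m(n)>t_{k-d-1}$ and $n\le t_k$. Hence
$$h_{m(n)}-h_n\le h_{t_{k-d-1}}-h_{t_k}.$$
The right sides sum over $k\ge d+1$ to at most $(d+1)H$. For each of the $d+1$ remaining values of $k$, use $h_{m(n)}-h_n\le H$.

\medskip
{\bf Lemma 2.2.} {\it Let $D$ be regular. There are a scheme $\phi^*$, a constant $c>0$, and sequences $m(n)\le n$ and $e_n\ge0$ such that $m(n)\ge c\log n$ for large $n$, $\|e\|_*<\infty$, and (\ref{drop}) holds for every source $\mu$ with $\rho_n=\rho_n(\phi^*,\mu)$ and $h_n=h_n(\mu)$. The same is true on $A^\infty$, with the non-increasing sequence $h_N=H(\alpha^{(N)})/N$.}

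{\it Proof.} We use enumerative coding, as in \cite{davisson}. Let $S$ be a finite set. Encode a string in $S^b$ by its empirical distribution $\pi$, followed by its index among the at most $2^{bH(\pi)}$ strings with that empirical distribution. This is a prefix encoder with codeword length at most
$$bH(\pi)+|S|\log(b+1)+2.$$
For a random string, $E[H(\pi)]\le H(E[\pi])$ by concavity.

On $D$, let $q=\max(2,|V_0|)$. Let $m=m(n)$ be the largest integer $m\ge0$ with $q^{\beta^m}\le\beta^{n/2}$, or $0$ if there is none. Then $m(n)\le n$ and $m(n)=\log_\beta n+O(1)$. Apply the encoder with $S=V_m$ and $b=\beta^{n-m}$. By (\ref{mean}), inequality (\ref{drop}) holds with $e_n=O((n+1)\beta^{-n/2})$, uniformly in $\mu$.

On $A^\infty$, let $m=m(N)=\max(1,\lfloor\log N/(2\log|A|)\rfloor)$. Apply the encoder with $S=A^m$ and $b=\lfloor N/m\rfloor$, and send the fewer than $m$ remaining symbols with a fixed-length code. By stationarity, (\ref{drop}) holds with $e_N=O(N^{-1/2}\log(N+1))$. Both error sequences have finite tower sum.

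\medskip
{\it Proof of Theorem 1.2 Part 1.} In Lemma 2.2, $\ls n-\ls m(n)$ is bounded. Thus $\phi^*$ satisfies (\ref{budget}) by Lemma 2.1.

Kieffer's scheme $\tau$ is defined as follows. Call a prefix encoder {\it proper} if it satisfies Kraft's inequality with equality. List the proper encoders on $V_0$, then those on $V_1$, and so on. Each of the first $n+1$ encoders in the list gives an encoder on $V_n$ by blockwise application. The encoder $\tau_n$ sends the shortest of the resulting codewords, preceded by an index of $\lceil\log(n+1)\rceil$ bits.

The codewords of a proper encoder on $V_j$ have length less than $|V_j|$, so there are at most $2^{|V_j|^2}$ such encoders. With $q=\max(2,|V_0|)$ and $n$ large, let $m=m(n)$ be the largest integer such that
$$(m+1)2^{q^{2\beta^m}}\le n+1.$$
The first $n+1$ encoders include all proper encoders on $V_m$. One of these has expected length at most $H(\mu_m)+1$. By (\ref{mean}),
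$$\rho_n(\tau,\mu)\le h_m(\mu)-h_n(\mu)+\beta^{-m}+\beta^{-n}\lceil\log(n+1)\rceil.$$
Here $m(n)$ has order $\log\log\log n$. So $\ls n-\ls m(n)$ is bounded, and the last two terms have finite tower sum. At the finitely many remaining levels, the redundancy is bounded uniformly in $\mu$. Lemma 2.1 gives (\ref{budget}) for $\tau$.

\medskip
{\it Proof of Theorem 1.2 Part 2.} Let $\phi$ satisfy (\ref{budget}) and let $\|r\|_*=\infty$. Choose $n_k$ to maximize $r_n$ subject to $\ls n=k$. Then $\sum_kr_{n_k}=\infty$, whereas $\sum_k\rho_{n_k}(\phi,\mu)<\infty$. Hence $\rho_{n_k}<\epsilon r_{n_k}$ infinitely often.

Let $\Delta=|\phi_n(X_n)|+\log\mu_n(X_n)$. Kraft's inequality gives $E[2^{-\Delta}]\le1$. Since $\max(-\Delta,0)\le2^{-\Delta}$, we obtain
$$E|\hat\rho_n|\le\rho_n+2\beta^{-n}.$$
Thus $\sum_k|\hat\rho_{n_k}|<\infty$ almost surely, and the last assertion follows.

\medskip
{\it Proof of Theorem 1.5(a).} Lemmas 2.1 and 2.2 give the bound on $\|\rho\|_*$. Part 2 above applies with $2/N$ in place of $2\beta^{-n}$, because $\sum_k1/n_k<\infty$.

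\section{A Family of B-Processes}

Let $q=|A|\ge2$ and fix an integer $k_0\ge4$, so that $t_{k_0}\ge2^{16}$. For $k\ge k_0$, define
$$L_k\define t_k^3,\qquad I_k\define\{N:t_k^5\le N<t_{k+1}^5\}.$$
Throughout this section we fix integers $c_k$, $k\ge k_0$, such that the numbers $\epsilon_k\define c_k/L_k$ satisfy
\begin{equation}
0\le\epsilon_k\le1/2,\qquad\sum_k\epsilon_k<\infty.\label{eps}
\end{equation}
We also put
$$p_k\define\epsilon_k\prod_{j>k}(1-\epsilon_j).$$

The source is built in layers. Layer $k$ overwrites about a fraction $\epsilon_k$ of the symbols with values looked up in a large random table. In a sample of length $N\in I_k$, an entry of that table is unlikely to be used twice. An encoder that does not know the table must therefore pay for these symbols, although they add nothing to the entropy. About a fraction $p_k$ of all symbols are written by layer $k$ and survive the later layers.

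\subsection{Construction}

For each $k\ge k_0$, we need a stationary random partition ${\cal Q}_k$ of ${\mathbb Z}$ into intervals of length $L_k$ or $L_k+1$. Such partitions are standard (compare \cite{alpern}), and the following construction suffices. Take a two-sided sequence of IID fair bits. Cut ${\mathbb Z}$ just before each occurrence of a $1$ followed by $L_k^2$ zeros. Each resulting interval has length greater than $L_k^2$. Write this length as $aL_k+b$ with $0\le b<L_k\le a$. Divide the interval into $b$ pieces of length $L_k+1$ followed by $a-b$ pieces of length $L_k$. We use independent bit sequences for different $k$.

The members of ${\cal Q}_k$ are called {\it $k$-cells}. The first $L_k-c_k$ sites of a $k$-cell form its {\it key}, and the next $c_k$ sites form its {\it check}. We speak of $k$-keys and $k$-checks. By stationarity, a given site begins a $k$-cell with probability at most $1/L_k$. Hence, for a fixed interval of length $\ell\ge1$,
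\begin{equation}
\Pr\{\mbox{the interval meets a $k$-check}\}\le\epsilon_k+(\ell-1)/L_k.\label{hit}
\end{equation}

Let $f=(f_k:k\ge k_0)$ be a sequence of mappings $f_k:A^{L_k-c_k}\to A^{c_k}$. Let $U=(U_i:i\in{\mathbb Z})$ be IID, uniform on $A$, and independent of the bit sequences. Put $Y^{[k_0-1]}=U$. To obtain $Y^{[k]}$ from $Y^{[k-1]}$, do the following in every $k$-cell: read the word $u$ on the key, and write $f_k(u)$ on the check. We call $u$ the {\it key word} of the cell.

By (\ref{eps}), (\ref{hit}) and the Borel-Cantelli lemma, almost surely every site lies in only finitely many checks. Thus $Y=\lim_kY^{[k]}$ exists coordinatewise. It is a stationary coding of the IID process formed by $U$ and the bit sequences. Its law $\alpha_f$ is therefore a B-process. Given the partitions, the sites lying in no check carry independent uniform symbols. Since conditioning does not increase entropy,
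\begin{equation}
H_\infty(\alpha_f)\ge\Big(1-\sum_k\epsilon_k\Big)\log q.\label{entropy}
\end{equation}

Write $Y_B$ for the word formed by $Y$ on an interval $B$. The rest of this section proves the following result.

\medskip
{\bf Theorem 3.1.} {\it There is a constant $C$, depending only on $q$, with the following property. For every scheme $\psi$ on $A^\infty$, there exists $f$ such that:
\begin{itemize}
\item {\bf (a):} For every $k\ge k_0$ and $N\in I_k$,
$$\rho_N(\psi,\alpha_f)\ge p_k\log q-Ct_k^{-2}.$$
\item {\bf (b):} Let $(B_N)$ be any deterministic sequence of intervals with $|B_N|=N$ and $0\in B_N$. Almost surely, for all large $k$ and all $N\in I_k$,
$$N^{-1}\big(|\psi_N(Y_{B_N})|+\log\alpha_f^{(N)}(Y_{B_N})\big)\ge\epsilon_k/2-Ct_k^{-2}.$$
\end{itemize}}

\subsection{Counting Distinct Key Words}

In this subsection $f$ is arbitrary. Let $B$ be an interval of length $N\in I_k$. A $k$-cell is {\it intact} if it is contained in $B$ and meets no $j$-check with $j>k$. Let $S$ be the set of starting positions of the intact cells, measured from the left end of $B$. It depends only on the partitions. Let $G$ be the number of distinct key words of the intact cells.

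\medskip
{\bf Lemma 3.2.} $\Pr\{G\ne|S|\}\le N^{-2}$.

{\it Proof.} We first show that each $k$-key has at least $t_k^2$ sites lying in no $j$-check with $j<k$. For $k=k_0$, this holds because a key has length at least $L_k/2$. For $k>k_0$, the number of complete $(k-1)$-cells in a $k$-key is at least
$$\frac{L_k}{2(L_{k-1}+1)}-2\ge t_k^2.$$
By induction, the key of each such cell has a site lying in no $j$-check with $j<k-1$. That site lies in no $(k-1)$-check either. This proves the claim.

Now condition on the partitions. Each check follows its key. By induction on $j$, the symbol $Y_i^{[j]}$ is therefore a function of $(U_l:l\le i)$. Consider two $k$-cells. The key word of the later cell contains at least $t_k^2$ unaltered symbols of $U$, and these are independent of the key word of the earlier cell. The two key words thus agree with probability at most $2^{-t_k^2}$. There are at most $N^2$ pairs of cells in $B$, and $N^4<2^{20t_k}\le2^{t_k^2}$. A union bound completes the proof.

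\medskip
{\bf Lemma 3.3.} {\it With an absolute implied constant,
\begin{equation}
c_kE[G]/N\ge p_k-O(t_k^{-2}).\label{Gmean}
\end{equation}
If $B=B_N$ is as in Theorem 3.1(b), then almost surely $G\ge N/(2L_k)$ for all large $N$.}

{\it Proof.} The interval $B$ contains at least $N/(L_k+1)-2$ complete $k$-cells. This is at least $(1-3t_k^{-2})N/L_k$. Condition on ${\cal Q}_k$. By (\ref{hit}) and the independence of the partitions, each of these cells is intact with probability at least
$$\prod_{j>k}\Big(1-\epsilon_j-\frac{L_k}{L_j}\Big)\ge\prod_{j>k}(1-\epsilon_j)-\sum_{j>k}\frac{L_k}{L_j}.$$
The last sum is $O(t_k^{-2})$. Lemma 3.2 gives $E[G]\ge E|S|-1/N$, and (\ref{Gmean}) follows.

For $a\ge k_0$, let $\Lambda_a$ be the set of sites $i$ such that $[i-L_{j-1},i+L_{j-1}]$ meets a $j$-check for some $j>a$. By (\ref{hit}),
$$\Pr\{0\in\Lambda_a\}\le\sum_{j>a}(\epsilon_j+2L_{j-1}/L_j).$$
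Fix $a$ so that this is less than $1/4$. The indicator sequence of $\Lambda_a$ is a stationary coding of an IID process, so it is ergodic. Apply the pointwise ergodic theorem on both sides of $0$. It shows that almost surely $|\Lambda_a\cap B_N|\le N/4$ for all large $N$.

If $k\ge a$, a $k$-cell that meets a $j$-check with $j>k$ is contained in $\Lambda_a$. Hence, almost surely, for all large $N$,
$$|S|\ge(3/4-3t_k^{-2})N/L_k\ge N/(2L_k).$$
By Lemma 3.2 and the Borel-Cantelli lemma, almost surely $G=|S|$ for all large $N$.

\subsection{Proof of Theorem 3.1}

Let $w$ be the law of $f$ under which all the values $f_k(u)$ are independent and uniform. We write $E_f$ for expectation with $f$ fixed.

\medskip
{\it Part 1: A pointwise inequality.} Fix an interval $B$ of length $N\in I_k$. The set $S$ belongs to the family $\Sigma$ of subsets of $\{0,\dots,N-1\}$ whose elements are at least $L_k$ apart. Such a set has at most one element in any interval of length $L_k$. Thus
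\begin{equation}
N^{-1}\log|\Sigma|\le N^{-1}\lceil N/L_k\rceil\log(L_k+1)=O(t_k^{-2}).\label{side}
\end{equation}
Let $P_f$ be the PMF of $\omega=(S,Y_B)$. By stationarity, it does not depend on the position of $B$. Let $\bar P_f$ be the average of $P_f$ over the finitely many choices of $f_k$, with all other $f_j$ held fixed. Then $\bar P_f>0$ wherever $P_f>0$.

Let $T$ consist of $S$ together with the words of $Y$ on the keys and checks of the intact cells. It is a function of $\omega$ that does not depend on $f$. On an intact cell we have $Y=Y^{[k]}$. The key of such a cell therefore displays its key word $u$, and its check displays $f_k(u)$. The joint law of $S$ and the key words does not depend on $f_k$. A uniformly chosen $f_k$ takes prescribed values at $G$ distinct arguments with probability $q^{-c_kG}$. Consequently, for every value of $T$ that has positive probability under $P_f$,
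\begin{equation}
\bar P_f(T)=q^{-c_kG}P_f(T).\label{table}
\end{equation}

Define $Q(s,y)\define2^{-|\psi_N(y)|}/|\Sigma|$ on $\Sigma\times A^N$. Its total mass is at most $1$ by Kraft's inequality. Define also
$$R_1\define\frac{Q(\omega)}{\bar P_f(\omega)},\qquad R_2\define\frac{\bar P_f(\omega\mid T)}{P_f(\omega\mid T)}.$$
By (\ref{table}), $R_1R_2=q^{c_kG}Q(\omega)/P_f(\omega)$. Since $\alpha_f^{(N)}(Y_B)\ge P_f(\omega)$, we obtain, almost surely,
\begin{equation}
|\psi_N(Y_B)|+\log\alpha_f^{(N)}(Y_B)\ge c_kG\log q-\log|\Sigma|-\log R_1-\log R_2.\label{main}
\end{equation}

{\it Part 2: Choice of $f$.} Conditioning on $T$ shows that $E_f[R_2]\le1$ for every $f$. The PMF $\bar P_f$ does not depend on $f_k$. Averaging first over $f_k$, we get
$$\int E_f[R_1]\,dw(f)=\int\sum_{\omega:\bar P_f(\omega)>0}Q(\omega)\,dw(f)\le1.$$
Thus $w(\{f:E_f[R_1]>N^2\})\le N^{-2}$. These bounds sum to less than $1$ over $N\ge t_{k_0}^5$. We may therefore fix one $f$ such that
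\begin{equation}
E_f[R_1]\le N^2,\qquad E_f[R_2]\le1,\qquad\mbox{for all }N\ge t_{k_0}^5.\label{good}
\end{equation}

{\it Part 3: Conclusion.} Take expectations in (\ref{main}). By Jensen's inequality and (\ref{good}),
$${\rm RED}(\psi_N,\alpha_f^{(N)})\ge c_kE_f[G]\log q-\log|\Sigma|-2\log N.$$
We have $N^{-1}\log N=O(t_k^{-2})$ for $N\in I_k$. Statement (a) now follows from (\ref{Gmean}) and (\ref{side}).

For (b), take $B=B_N$. By (\ref{good}), each of the events $\{R_1>N^4\}$ and $\{R_2>N^2\}$ has probability at most $N^{-2}$. Almost surely, then, $\log R_1+\log R_2\le6\log N$ for all large $N$. Insert this bound, (\ref{side}), and the second assertion of Lemma 3.3 into (\ref{main}). Since $\log q\ge1$, statement (b) follows.

\section{Redundancy at All Large Levels}

\subsection{Proof of Theorem 1.5(b)}

Let $a_k=\max\{r_N:N\in I_k\}$ for $k\ge4$. We have $\ls N\in\{k+1,k+2\}$ for $N\in I_k$, so $\sum_ka_k<\infty$ by Lemma 1.1. Put
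$$c_k=\lceil L_k(2a_k+1/t_k)\rceil.$$
Choose $k_0$ so large that $\sum_{k\ge k_0}\epsilon_k\le1/2$ and the right side of (\ref{entropy}) exceeds $h$. Then (\ref{eps}) holds and $p_k\ge\epsilon_k/2$. Both lower bounds in Theorem 3.1 are at least
$$a_k+\frac1{2t_k}-\frac C{t_k^2},$$
which exceeds $a_k$ for large $k$. Taking $\alpha=\alpha_f$ and $B_N=\{0,\dots,N-1\}$ completes the proof. Note that the almost sure conclusion also holds, for the same $\alpha$, along any other deterministic sequence of intervals $B_N\ni0$ with $|B_N|=N$.

\subsection{Sources Carried by a Free Set}

Let $W\subset V_m$ be free, with $|W|\ge2$. A stationary source $\alpha$ with alphabet $W$ determines a source $\mu^\alpha\in{\cal S}(D)$. We put $\mu^\alpha_{m+j}=\alpha^{(\beta^j)}$ for $j\ge0$, and define the lower levels by (\ref{transport}). This extends the embedding of \cite[Ex.\ 1.3]{kieffer}.

Given a scheme $\phi$ on $D$, let $\psi_{\beta^j}$ be the restriction of $\phi_{m+j}$ to $W^{\beta^j}$. Choose $\psi_N$ arbitrarily for all other $N$. Then
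\begin{equation}
\rho_{m+j}(\phi,\mu^\alpha)=\beta^{-m}\rho_{\beta^j}(\psi,\alpha),\qquad H_\infty(\mu^\alpha)=\beta^{-m}H_\infty(\alpha).\label{transfer}
\end{equation}

{\bf Lemma 4.1.} {\it If $\alpha$ is a B-process, then $\mu=\mu^\alpha$ is ergodic.}

{\it Proof.} Fix $l\ge m$. Every positive power of the shift is ergodic for $\alpha$. Hence $\pi_l(x)\to\mu_l$ in $\mu_n$-probability as $n\to\infty$. Suppose that $\mu=s\sigma+(1-s)\sigma'$ with $\sigma,\sigma'\in{\cal S}(D)$ and $0<s<1$. Since $\sigma_n\le\mu_n/s$, the same convergence holds in $\sigma_n$-probability. By (\ref{mean}), the mean of the bounded vector $\pi_l$ under $\sigma_n$ is $\sigma_l$. Thus $\sigma_l=\mu_l$ for all $l\ge m$. It follows that $\sigma=\sigma'=\mu$.

\subsection{Proof of Theorem 1.3}

Choose a free set $W\subset V_m$ with $\beta^{-m}\log|W|>\max(h,0)$, and obtain $\psi$ from $\phi$ as above. Let $r'_{\beta^j}=\beta^mr_{m+j}$ for $j\ge0$, and let $r'_N=0$ for all other $N$. The difference $\ls(\beta^j)-\ls(m+j)$ is bounded, so $\|r'\|_*<\infty$ by Lemma 1.1.

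Apply Section 4.1 with alphabet $W$, rate $r'$ and entropy threshold $\beta^mh$. Let $\alpha$ be the resulting B-process, and let $\mu=\mu^\alpha$. By Lemma 4.1 and (\ref{transfer}), $\mu$ is ergodic, $H_\infty(\mu)>h$, and $\rho_n(\phi,\mu)\ge r_n$ for all large $n$.

It remains to treat the sample redundancy. Let $Y$ have law $\alpha$. Let $Z=(Z_n)$ be a sequence of independent uniform digits, independent of $Y$. Put
$$z_j=\sum_{i<j}Z_{m+i}\beta^i,\qquad B_{\beta^j}=\{-z_j,\dots,-z_j+\beta^j-1\},\qquad X_{m+j}=Y_{B_{\beta^j}}.$$
Then $X_n=X_{n+1}[Z_n]$ for $n\ge m$. By stationarity of $Y$, each $X_n$ has PMF $\mu_n$ and is independent of $Z$. Thus $(X_n:n\ge m)$ is distributed as the vertex process of $\mu$ from level $m$ on.

Given $Z$, the intervals $B_{\beta^j}$ are deterministic and contain $0$. The last sentence of Section 4.1 and Fubini's theorem now show that almost surely $\hat\rho_n(\phi,\mu)\ge r_n$ for all large $n$.

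\section{The Minimax Constant}

\subsection{Upper Bounds in Theorems 1.4 and 1.5(c)}

Let $\eta>0$. For each $\mu\in{\cal S}(D)$, choose $l$ with $h_l(\mu)<H_\infty(\mu)+\eta$. The function $h_l$ is continuous. By the definition of $J(D)$, all $\nu$ in some neighborhood of $\mu$ therefore satisfy
$$h_l(\nu)<H_\infty(\mu)+\eta,\qquad H_\infty(\nu)>H_\infty(\mu)-J(D)-\eta.$$
Finitely many such neighborhoods cover ${\cal S}(D)$, and $h_l$ is non-increasing in $l$. Hence, for all large $l$,
\begin{equation}
\sup_\nu\,[h_l(\nu)-H_\infty(\nu)]\le J(D)+2\eta.\label{dini}
\end{equation}

Use the scheme $\phi^*$ of Lemma 2.2, and let $n_j=\lfloor\sqrt{t_j}\rfloor$. For large $j$ we have $\ls n_j=j$ and
$$m(n_{j+1})\ge ct_j/3\ge n_j.$$
In particular, $\sum_je_{n_j}<\infty$. Fix $a$ large enough. By (\ref{drop}) and (\ref{dini}), every source $\mu$ satisfies
$$\sum_{j>a}\rho_{n_j}(\phi^*,\mu)\le h_{n_a}(\mu)-H_\infty(\mu)+\sum_{j>a}e_{n_j}\le J(D)+3\eta.$$
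We have $n_j\le n$ whenever $j<\ls n$. For large $n$, it follows that
$$\Gamma_n(D)\le\frac{J(D)+3\eta}{\ls n-a-1}.$$
This proves the upper bound in Theorem 1.4. The same argument works on $A^\infty$, with the bound $h_l\le\log|A|$ in place of (\ref{dini}).

\subsection{Lower Bounds in Theorems 1.4 and 1.5(c)}

We may assume that $F(D)>0$. Fix a free set $W\subset V_m$ with $q=|W|\ge2$, and fix $0<\eta<1/4$. With $C$ as in Theorem 3.1, choose $k_0\ge4$ so that
\begin{equation}
\sum_{k\ge k_0}\frac2{t_k}\le\frac\eta4,\qquad(1-\eta)\Big(\frac1{t_k}-\frac C{t_k^2}\Big)\ge t_k^{-5}\quad(k\ge k_0).\label{k0}
\end{equation}
Let $n_0$ be the least integer with $\beta^{n_0-m}\ge t_{k_0}^5$. Let $n\ge n_0$ be so large that $\kappa\define\ls(\beta^n)$ is at least $\max(k_0,4/\eta)$. Note that $\kappa=\ls n+O(1)$. Let $\phi$ be any scheme on $D$.

\medskip
{\it Part 1: Levels $n_0$ to $n$.} We make the numbers $p_k$ nearly equal. Put $c_k=0$ for $k>\kappa$. For $k=\kappa,\kappa-1,\dots,k_0$, define successively
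$$b_k=\frac{1-2\eta}\kappa+\frac1{t_k},\qquad s_k=\prod_{j>k}(1-\epsilon_j)=1-\sum_{j>k}p_j,\qquad c_k=\Big\lceil\frac{L_kb_k}{s_k}\Big\rceil.$$
Since $p_k=\epsilon_ks_k$, this gives $b_k\le p_k\le b_k+1/L_k$. By downward induction and (\ref{k0}), we have $s_k\ge\eta$ and
$$\epsilon_k\le\eta^{-1}(1/\kappa+2/t_k)\le1/2.$$
Thus (\ref{eps}) holds.

Obtain $\psi$ from $\phi$ as in Section 4.2. Take $\alpha=\alpha_f$ from Theorem 3.1, and let $\mu=\mu^\alpha$. If $n_0\le l\le n$, then $N=\beta^{l-m}$ lies in $I_k$ for some $k_0\le k\le\kappa$. By (\ref{transfer}),
$$\rho_l(\phi,\mu)\ge\beta^{-m}\Big[\frac{(1-2\eta)\log q}\kappa+\frac1{t_k}-\frac C{t_k^2}\Big].$$

Let $\nu=(1-\eta)\mu+\eta\mu'$, where $\mu'$ is any source. The entropy of a mixture of two PMFs exceeds the corresponding average of their entropies by at most $1$. Hence $\rho_l(\phi,\nu)\ge(1-\eta)\rho_l(\phi,\mu)-\beta^{-l}$. Since $\beta^{-l}\le\beta^{-m}t_k^{-5}$, it follows from (\ref{k0}) that
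\begin{equation}
\rho_l(\phi,\nu)\ge(1-\eta)(1-2\eta)\frac{\beta^{-m}\log q}\kappa,\qquad n_0\le l\le n.\label{high}
\end{equation}

{\it Part 2: Levels below $n_0$.} By hypothesis, there are sources $\sigma,\sigma'$ and a vertex $v\in V_0$ with $\delta\define\sigma_0(v)-\sigma'_0(v)>0$. Consider the $n_0+1$ sources
$$\nu^i=(1-\eta)\mu+\eta\Big[\frac i{n_0}\sigma+\Big(1-\frac i{n_0}\Big)\sigma'\Big],\qquad0\le i\le n_0.$$
All of them satisfy (\ref{high}). Put $\gamma=\eta\delta/(2n_0)$. The function $x\mapsto\pi_0(x)(v)$ on $V_l$ takes values in $[0,1]$, and by (\ref{mean}) its mean under $\nu^i_l$ is $\nu^i_0(v)$. The PMFs $\nu_l^0,\dots,\nu_l^{n_0}$ are therefore at least $2\gamma$ apart in total variation.

Let $Q_l$ be the PMF on $V_l$ proportional to $2^{-|\phi_l(x)|}$. For each $l<n_0$, at most one $\nu_l^i$ is at distance less than $\gamma$ from $Q_l$. So there is an $i$ for which $\nu_l^i$ is at distance at least $\gamma$ from $Q_l$ for every $l<n_0$. By Kraft's inequality, ${\rm RED}(\phi_l,\nu^i_l)$ is at least the Kullback-Leibler distance from $\nu_l^i$ to $Q_l$. Pinsker's inequality then gives
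$$\rho_l(\phi,\nu^i)\ge2\gamma^2\beta^{-n_0},\qquad0\le l<n_0.$$

This bound depends on neither $n$ nor $\phi$. For large $n$ it exceeds the right side of (\ref{high}). Hence
$$\varliminf_{n\to\infty}\Gamma_n(D)\ls n\ge(1-\eta)(1-2\eta)\beta^{-m}\log|W|.$$
Letting $\eta\to0$ and taking the supremum over $W$ gives the lower bound $F(D)$.

\medskip
{\it Part 3: Sequential sources.} Take alphabet $A$, $\kappa=\ls N$ and $n_0=t_{k_0}^5$. Part 1 applies at every length $l$ with $n_0\le l\le N$, without the factor $\beta^{-m}$. The loss due to mixing is now $1/l\le t_k^{-5}$ for $l\in I_k$. In Part 2, let $\sigma$ and $\sigma'$ be concentrated on two different constant sequences. Then $\delta=1$, and some $\nu^i$ has redundancy per symbol at least $2\gamma^2/n_0$ at every length below $n_0$. This completes the proof of Theorem 1.5(c).

\subsection{Full Diagrams and Simplicial Grids}

We finish the proof of Theorem 1.4. For $D_\beta(A)$, two different constant sequences give sources that differ on $V_0$. By Example 1.1 and (\ref{top}), $J(D)\le\log|A|=F(D)$, so the bounds coincide.

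Now let $\{K_n\}$ be a $\beta$-admissible simplicial grid. This means that each finite simplicial complex $K_n$, $n\ge1$, subdivides $K_{n-1}$, and that each vertex $x\in V(K_n)$ is the average of a multiset $M(x)$ of $\beta$ vertices of one simplex of $K_{n-1}$. This multiset is unique. Following \cite[Ex.\ 2.3]{kieffer}, put $C_0(x)=\{x\}$ and
$$C_n(x)=\bigcup C_{n-1}(u_1)\times\cdots\times C_{n-1}(u_\beta),$$
where the union is over the orderings $(u_1,\dots,u_\beta)$ of $M(x)$. The {\it string diagram} $D$ of the grid has levels $V_n=\bigcup_{x\in V(K_n)}C_n(x)$.

A vertex $x$ of $K_m$ remains a vertex of every later complex, where its multiset is $\{x,\dots,x\}$. Thus $C_{m+j}(x)=C_m(x)^{\beta^j}$, and $C_m(x)$ is free. In particular, two different vertices of $K_0$ give sources that differ on $V_0$.

Each vertex of $K_n$ is an average of $\beta^n$ vertices of $K_0$, so $|V(K_n)|\le(\beta^n+1)^{|V_0|}$. Therefore
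$$|V_n|\le(\beta^n+1)^{|V_0|}\,2^{\beta^nF(D)}.$$
By (\ref{top}), $J(D)\le F(D)$. The two bounds again coincide, and Theorem 1.4 is proved.

\medskip
{\bf Example 5.1.} Consider the dyadic grid on $[0,1]$, which is the $(2,1)$ Kuhn grid of \cite{kieffer}. For a multiple $x$ of $2^{-n}$, let $g(x)=2^{-n}\log|C_n(x)|$. This value does not depend on the choice of $n$. We have $g(0)=g(1)=0$. If $x$ is an odd multiple of $2^{-n}$ with $n\ge1$, then
$$g(x)=2^{-n}+\frac{g(x-2^{-n})+g(x+2^{-n})}2.$$
Hence $g$ agrees on the dyadic rationals with the Takagi function $\sum_{j\ge0}2^{-j}{\rm dist}(2^jx,{\mathbb Z})$, which is continuous and has maximum $2/3$ \cite{kahane}. The sets $C_n(x)$ are free, so $F(D)\ge2/3$. Also $\log|V_n|\le\log(2^n+1)+\frac23\cdot2^n$, so $J(D)\le2/3$. Theorem 1.4 gives
$$\Gamma_n(D)=(1+o(1))\frac2{3\ls n}.$$

\begin{thebibliography}{10}

\bibitem{davisson} L.~D.~Davisson, Universal noiseless coding, {\it IEEE Trans.\ Inform.\ Theory} 19 (1973), 783--795.

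\bibitem{shields} P.~C.~Shields, Universal redundancy rates do not exist, {\it IEEE Trans.\ Inform.\ Theory} 39 (1993), 520--524.

\bibitem{sw} P.~C.~Shields and B.~Weiss, Universal redundancy rates for the class of B-processes do not exist, {\it IEEE Trans.\ Inform.\ Theory} 41 (1995), 508--512.

\bibitem{debowski} \L.~D\k{e}bowski, Regular Hilberg processes: an example of processes with a vanishing entropy rate, arXiv:1508.06158.

\bibitem{kieffer} J.~C.~Kieffer, Information sources on a Bratteli diagram, arXiv:1605.01120.

\bibitem{hz} Y.~Hershkovits and J.~Ziv, On sliding-window universal data compression with limited memory, {\it IEEE Trans.\ Inform.\ Theory} 44 (1998), 66--78.

\bibitem{mf} N.~Merhav and M.~Feder, A strong version of the redundancy-capacity theorem of universal coding, {\it IEEE Trans.\ Inform.\ Theory} 41 (1995), 714--722.

\bibitem{gowers} W.~T.~Gowers, Lower bounds of tower type for Szemer\'edi's uniformity lemma, {\it Geom.\ Funct.\ Anal.} 7 (1997), 322--337.

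\bibitem{alpern} S.~Alpern, Generic properties of measure preserving homeomorphisms, in {\it Ergodic Theory}, Lecture Notes in Math.\ 729, Springer, 1979, 16--27.

\bibitem{kahane} J.-P.~Kahane, Sur l'exemple, donn\'e par M.\ de Rham, d'une fonction continue sans d\'eriv\'ee, {\it Enseign.\ Math.} 5 (1959), 53--57.

\end{thebibliography}

\end{document}
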